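# HOW MUCH INDEPENDENCE IS NEEDED FOR THE ASYMPTOTIC NORMALITY OF THE GROENEBOOM–PYKE STATISTICS

Claude

*Autonomous unpublished manuscript*

> Let $\hat f_n$ be the Grenander estimator based on $n$ Uniform observations, any $k\ge4$ of which are independent. It is shown that the limit theorem of Groeneboom and Pyke for $n\int_0^1(\hat f_n-1)^2$ can fail whenever $k=O((\log n)^{1/3})$, and that it always holds when $k\ge(\log n)^{1/3}(\log\log n)^{23}$. In the first range the statistic can be displaced in either direction by a constant times $k^{-3/2}\log n$, which is best possible up to a power of $\log\log n$. The same is true of Behnen's 2-sample statistic, for comparable sample sizes and a $k$-wise independent pooled sample.

*AMS subject classifications.* Primary 62E20; secondary 60F05, 62G30.

*Key words and phrases.* Concave majorant, Grenander estimator, $k$-wise independence, moment matching, two-sample rank statistics.

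## 1. Introduction

In 1983, Groeneboom and Pyke found the limiting null distributions of two test statistics. One had been proposed by Scholz for combining $p$-values, and the other by Behnen (1975) for comparing two samples. The first is
$$S_n=n\int_0^1(\hat f_n(u)-1)^2\,du,$$
where $\hat f_n$ is the slope of the least concave majorant of the empirical distribution function $F_n$. For independent Uniform$(0,1)$ observations they proved that
$$K_n:=(3\log n)^{-1/2}(S_n-\log n)\to_L N(0,1).\tag{1.1}$$
Groeneboom (1983) gave a proof based on Brownian motion. Mukherjee and Sen (2019) extended (1.1) to smooth integral functionals. Groeneboom (2019) covered further functionals and corrected a lemma in the original argument. All of this work assumes full independence.

We ask how far that assumption can be weakened. Call $X_1,\dots,X_n$ a *$k$-wise independent sample* if any $k$ of the variables are independent and Uniform$(0,1)$. Both $k=k_n$ and the joint law may depend on $n$.

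For sums, no fixed $k$ guarantees a normal limit (Bradley and Pruss, 2009), but for bounded summands any $k_n\to\infty$ does, by the method of moments. Quantitative bounds are known for indicators of half-spaces (Benjamini, Gurel-Gurevich and Peled, 2012; Diakonikolas et al., 2010) and of sets determined by a few linear statistics (Klivans, Stavropoulos and Vasilyan, 2026). For a half-space the worst error is about $k^{-1/2}$. The statistic $S_n$ involves an unbounded number of linear statistics, and its error turns out to have a different order. We know of no earlier result on it under $k$-wise independence.

The answer is that (1.1) requires $k=(\log n)^{1/3+o(1)}$. In Section 3 we construct, for $4\le k=O((\log n)^{1/3})$, exchangeable $k$-wise independent samples in which $S_n$ is displaced by a constant times $k^{-3/2}\log n$, so that (1.1) fails. In Section 4 we show that no displacement can exceed this by more than a power of $\log\log n$. Both arguments use a reduction to a Gaussian moment problem, given in Section 2. Section 5 treats Behnen's statistic for samples of comparable size.

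The exponent has a simple informal explanation. The first $k$ moments determine a normal law only down to a resolution of $k^{-1/2}$. When a new vertex appears in the majorant, $S_n$ has a singularity of the form $z_+^2$. A perturbation at that resolution can therefore change its mean by $k^{-3/2}$. There are about $\log n$ scales on which to do this, and $k^{-3/2}\log n=(\log n)^{1/2}$ when $k=(\log n)^{1/3}$.

Several devices come from other work. Benjamini, Gurel-Gurevich and Peled (2012) accumulate small biases in their study of a majority of majorities. Approximate independence was repaired by mixing in Alon, Goldreich and Mansour (2003). Fourier smoothing under moment conditions appears in Diakonikolas, Kane and Nelson (2010), and the addition of noise in Haramaty, Lee and Viola (2018). Lemma 4.2 adapts an idea of Grill, Valko and Munos (2018), who approximate a Brownian maximum from very few evaluations.

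## 2. Reduction to a moment problem

Write $D=\log n$, and take $n$ large throughout. Positive constants $c,C$ do not depend on $n$, $k$ or the law of the sample. We write $W$ for Brownian motion, $g$ for a standard normal vector, and $Z$ for a standard normal variable, with density $\varphi$.

Define the *energy* of a function $y$ on a set $A\subset(0,\infty)$ by
$$\mathcal E_A(y)=\inf\Big\{\int_0^\infty h'^2:\ h\text{ absolutely continuous},\ h(0)=0,\ h\ge y\text{ on }A\Big\}.$$
It increases with $A$ and $y$, and $\mathcal E_A^{1/2}$ is subadditive and positively homogeneous in $y$. Also
$$\mathcal E_{A\cup B}\le\mathcal E_A+\mathcal E_B,\qquad \mathcal E_A(y)\le\sup\nolimits_Ay^2/\inf A.\tag{2.1}$$

Suppose $y$ is bounded and $\inf A>0$. Let $\hat y$ be the least nonnegative concave function on $[0,\infty)$ that dominates $y$ on $A$. Integration by parts gives $\int h'\hat y'\ge\int\hat y'^2$ for every admissible $h$, that is,
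$$\int h'^2\ge\int\hat y'^2+\int(h'-\hat y')^2.\tag{2.2}$$
Thus $\hat y$ is the minimizer. Since $\sup_A(y(t)-at)_+=\int(\hat y'-a)_+$ for $a>0$,
$$\mathcal E_A(y)=2\int_0^\infty\sup_{t\in A}\,(y(t)-at)_+\,da.\tag{2.3}$$

Let $\alpha(u)=n^{1/2}(F_n(u)-u)$, and let
$$w(t)=(1+t)\,\alpha(t/(1+t))$$
be its Doob transform. This process has the covariance of $W$. For functions vanishing at 0 and 1, the transformation preserves the integral of the squared derivative. Hence $S_n=\mathcal E_{(0,\infty)}(w)$.

Put
$$T=\lfloor(D-D^{2/5})/\log2\rfloor,\qquad q=\lceil D^4\rceil,\qquad I=[2^{-T},2^T],\qquad \Gamma=\{2^{i/q}:|i|\le qT\}.$$
List $\Gamma$ as $t_1<\dots<t_m$, so that $m\le D^6$, and set $t_0=0$. Write $\mathcal E=\mathcal E_\Gamma$. A path $y$ on $\Gamma$, with $y(0)=0$, is described by its *standardized increments*
$$x_j=(y(t_j)-y(t_{j-1}))/(t_j-t_{j-1})^{1/2}.$$
Those of $w$ are denoted by $\xi$. A *vertex* of $y$ is a point where the slope of $\hat y$ drops, and $V(y)$ is the number of vertices.

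We use three standard facts, valid for any finite grid.

**(F1)** The standardized increments of $\hat y$ are $\Pi x$, where $\Pi$ is the projection onto a polyhedral cone (Robertson, Wright and Dykstra, 1988). Hence $\mathcal E=|\Pi x|^2$, its square root is 1-Lipschitz, and its gradient $2\Pi x$ is 2-Lipschitz.

**(F2)** Almost everywhere, $\operatorname{div}\Pi=V$ (Meyer and Woodroofe, 2000).

**(F3)** Given $V(W)=j$, the law of $\mathcal E(W)$ is $\chi_j^2$ (Shapiro, 1985). Hence $EV(W)=E\mathcal E(W)$ and $EV(W)^2\le E\mathcal E(W)^2$.

**LEMMA 2.1.** *For 4-wise independent samples, $S_n=\mathcal E(w)+O_p(D^{2/5})$ and $E\mathcal E(w)\le CD$.*

PROOF. The increment of $\alpha$ over an interval of length $\ell\ge1/n$ has fourth moment at most $3\ell^2+\ell/n\le4\ell^2$. Bisect such an interval $J$ repeatedly, until the pieces have length in $[1/n,2/n)$. The largest increment at stage $j$ has $L_4$-norm at most $(2\ell)^{1/2}2^{-j/4}$. Summing over $j$, and using the monotonicity of $F_n$ within the last pieces, gives
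$$\Big\|\sup_{u,v\in J}|\alpha(u)-\alpha(v)|\Big\|_4\le C\ell^{1/2}.\tag{2.4}$$
Consequently, if $0<\delta\le1$ and $\delta\min(t,1/t)\ge1/n$, then
$$\|w(t)\|_4\le Ct^{1/2},\qquad\Big\|\sup_{t\le v\le(1+\delta)t}|w(v)-w(t)|\Big\|_4\le C(\delta t)^{1/2}.\tag{2.5}$$
By (2.1), $E\mathcal E_{[t,2t]}(|w|)\le C$ for $1/n\le t\le n$. In particular $E\mathcal E_I(|w|)\le CD$.

With probability at least $1-\delta$ there is no observation below $\delta/n$. In that case $|w(t)|=n^{1/2}t$ on $(0,\delta/n]$, and this has energy at most $\delta$. On $[\delta/n,1/n]$ we have $\sup|w|=O_p(n^{-1/2})$. Thus $\mathcal E_{(0,1/n]}(|w|)=O_p(1)$. The reflection $u\mapsto1-u$ gives the same bound on $[n,\infty)$. Therefore
$$\mathcal E_{I^c}(|w|)=O_p(D^{2/5}).\tag{2.6}$$

Finally, let $w^*$ interpolate $w$ linearly between the points of $\Gamma$, so that $\mathcal E_I(w^*)=\mathcal E(w)$. Each $[2^j,2^{j+1}]\subset I$ consists of $q$ grid intervals. By (2.5), the supremum of $|w-w^*|$ over it has $L_4$-norm at most $C2^{j/2}q^{-1/4}$. Hence $E\mathcal E_I(|w-w^*|)\le CDq^{-1/2}$, and
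$$\mathcal E_I(w)-\mathcal E(w)=O_p(Dq^{-1/4})=O_p(1).\tag{2.7}$$
The lemma follows from (2.1), (2.6) and (2.7). □

**LEMMA 2.2.** *The variable $(3D)^{-1/2}(\mathcal E(W)-D)$ converges to $N(0,1)$ in law and in all moments. In particular, $\mu:=E\mathcal E(W)=D+o(D^{1/2})$.*

PROOF. After Doob's transformation and a change of sign, Theorem 4.1 of Groeneboom and Pyke (1983) states that
$$(3\log N)^{-1/2}\{\mathcal E_{[1/(N-1),\,N-1]}(W)-\log N\}\to_LN(0,1).$$
Take $N=2^T+1$, and note that (2.5) and (2.7) also hold for $W$. This gives convergence in law. By (F1) and Gaussian concentration, $\|\mathcal E(W)-\mu\|_p=O(D^{1/2})$ for each $p$, which gives the rest. □

Let $[p]$ denote the sum of the absolute values of the coefficients of a polynomial $p$. Put $\varepsilon=\exp(-D^{2/5}/3)$. Notice that $D^{Ck}=\exp(o(D^{2/5}))$ when $k\le4D^{3/8}$.

**LEMMA 2.3.** *Suppose the sample is $k$-wise independent, where $4\le k\le4D^{3/8}$. Then $|Ep(\xi)-Ep(g)|\le\varepsilon[p]$ for every polynomial $p$ of degree at most $k$.*

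PROOF. These expectations are unchanged if the sample is fully independent, so assume that it is. Write $\xi_j=\sum_i\phi_j(X_i)$. Then $E\phi_j=0$, $E\phi_j\phi_l=\delta_{jl}/n$, and
$$|\phi_j|\le\theta:=C(q2^T/n)^{1/2}\le CD^2\exp(-D^{2/5}/2).$$
The cumulants of $\xi$ of orders 1 and 2 are those of $g$. A joint cumulant of order $r\in[3,k]$ is at most $r^{2r}\theta\le1$ in absolute value. A moment of order at most $k$ is a sum of at most $k^k$ products of cumulants. It therefore differs from the Gaussian moment by at most $k^{3k}\theta\le\varepsilon$. □

For the converse we need two inequalities. If $p$ has degree at most $k$ and $U$ is a nonzero variable in $L_4$, then
$$\|p(g)\|_4\le3^{k/2}\|p(g)\|_2,\qquad E|U|\ge(EU^2)^{3/2}/(EU^4)^{1/2}.\tag{2.8}$$
These are hypercontractivity (Janson, 1997, Chapter 5) and Hölder's inequality.

**THEOREM 2.1.** *Let $4\le k\le D^{3/8}$. Let $x$ be a random vector in $\mathbb R^m$ whose moments up to order $k$ equal those of $g$, and whose law is at most $n$ times the law of $g$. Then there is an exchangeable $k$-wise independent sample, coupled with $x$, such that $P(|\xi-x|>\varepsilon)\to0$.*

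PROOF. The points $u_j=t_j/(1+t_j)$ cut $(0,1)$ into $m+1$ cells. The vector of cell counts and $\xi$ are affine functions of each other.

Replace $x$ by 0 if $\max|x_j|>D$, and let $y$ be the path with the resulting standardized increments. Consider the integers
$$\lfloor nu_j+n^{1/2}(1-u_j)y(t_j)\rfloor,\qquad1\le j\le m.$$
Put $\nu_j=n\min(t_j,1/t_j)\ge\exp(D^{2/5})$. The second term is at most $Dm^{1/2}\nu_j^{1/2}$ in absolute value. The cells adjacent to $u_j$ have length at least $c\nu_j/(nq)$. So these integers increase and lie in $[0,n]$, and they can serve as cumulative counts. Let $\xi'$ be the corresponding value of $\xi$.

Rounding moves the vector of standardized increments by at most $\varepsilon$. Also
$$E[1+\max|x_j|^k;\ \max|x_j|>D]\le nD^{Ck}e^{-D^2/4}.$$
Let $\xi^*$ be the value of $\xi$ for an independent sample. By these bounds and Lemma 2.3,
$$|Ep(\xi^*)-Ep(\xi')|\le\varepsilon D^{Ck}[p],\qquad\deg p\le k.$$

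Normalize $p$ so that $Ep(g)^2=1$. Its Hermite expansion shows that $[p]\le D^{Ck}$. Lemma 2.3, applied to $p^2$ and $p^4$, gives $Ep(\xi^*)^2\ge1/2$ and $Ep(\xi^*)^4\le2\cdot9^k$. By (2.8), $E|p(\xi^*)|\ge3^{-k}/4$. Thus, with $\delta=\varepsilon^{1/2}$,
$$|Ep(\xi^*)-Ep(\xi')|\le\delta E|p(\xi^*)|,\qquad\deg p\le k.$$
The Hahn–Banach theorem provides $\psi$ with $|\psi|\le\delta$ and $E\psi(\xi^*)p(\xi^*)=Ep(\xi^*)-Ep(\xi')$ for all such $p$. Hence
$$Q=\{\mathcal L(\xi')+(\delta+\psi)\mathcal L(\xi^*)\}/(1+\delta)$$
is a probability law with exactly the moments of $\xi^*$ up to order $k$. It is within $\delta$ of $\mathcal L(\xi')$ in total variation.

Draw the cell counts according to $Q$. Allocate the indices $1,\dots,n$ to the cells uniformly at random, subject to these counts. Then place the observations independently and uniformly in their cells. Given the counts, the probability that $k$ specified indices go to specified cells is a polynomial of degree $k$ in the counts. Its expectation is therefore the same as under independence. □

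## 3. The one-sample counterexample

We shall alter certain Lévy–Ciesielski-type coefficients of $W$ while preserving their first $k$ moments. The first lemma supplies the perturbation of a single coefficient.

**LEMMA 3.1.** *There are absolute constants $c_1,C_1>0$ with the following property. For each $k\ge1$ there is a function $\rho$ such that*

(a) *$|\rho(z-a)|\le\varphi(z)/2$ for all $z$ and all $a\in[1,2]$;*

(b) *$\int z^j\rho(z)\,dz=0$ for $0\le j\le k$;*

(c) *$\int z^2|\rho(z)|\,dz\le C_1k^{-3/2}$;*

(d) *$\int f\rho\ge c_1k^{-3/2}$ for every measurable $f$ with $z_+^2/12\le f(z)\le z_+^2$.*

PROOF. It suffices to treat large $k$. Consider the real Schwartz functions whose Fourier transforms vanish on $[-1,1]$. Their restrictions are dense in $L_1((0,\infty),x^2dx)$. Indeed, if a bounded function $u$ annihilates them, then $x_+^2u(x)$ has spectrum in $[-1,1]$. By the Paley–Wiener–Schwartz theorem it agrees almost everywhere with an entire function. That function vanishes on the negative axis, and so is zero.

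Fix a function $\chi$ in this class with
$$\int_0^\infty x^2|\chi(x)-3\cdot1_{[0,1]}(x)|\,dx\le1/100,$$
and put $\omega=4k^{1/2}$. If $\deg p\le k$ and $|\lambda|\ge\omega$, the Hermite expansion of $e^{i\lambda z}$ gives
$$|Ee^{i\lambda Z}p(Z)|^2\le Ep(Z)^2\,e^{-\lambda^2}\sum_{j\le k}\frac{\lambda^{2j}}{j!}\le Ep(Z)^2\,e^{k-\lambda^2(1-1/e)}\le e^{-9k}Ep(Z)^2.$$
By (2.8), $\|p(Z)\|_2\le3^kE|p(Z)|$. Fourier inversion now yields
$$|E\chi(\omega Z)p(Z)|\le Ce^{-3k}E|p(Z)|.$$
By the Hahn–Banach theorem there is a function $\psi$ with $|\psi(z)-\chi(\omega z)|\le Ce^{-3k}$ and $E\psi(Z)p(Z)=0$ for all these $p$.

Clearly $|\psi|\le C$ and $EZ^2|\psi(Z)|\le C\omega^{-3}$. For $f$ as in (d), the substitution $x=\omega z$ gives
$$E\psi(Z)f(Z)\ge\omega^{-3}\{\varphi(1)/12-\varphi(0)/100\}-Ce^{-3k}\ge c\,\omega^{-3}.$$
The class in (d) is invariant under $f\mapsto4f(\cdot/2)$. So we may take $\rho(z)=c\,\psi(2z)\varphi(2z)$, with $c$ small enough for (a). □

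Fix a power of two $R\ge16$ such that
$$3\sum_{i\ge1}P(Z>R^{i/2}/2)\le\frac{c_1}{2(c_1+C_1)}.\tag{3.1}$$
Define tent functions by
$$H(v)=2^{-1/2}(1-|v-2|)_+,\qquad H_j(v)=R^{j/2}H(R^{-j}v),\quad j\in\mathbb Z.$$
Their supports are disjoint and their derivatives are orthonormal. Thus
$$W=Y+\sum_jz_jH_j,$$
where the $z_j=\int H_j'\,dW$ are independent standard normal variables, independent of $Y$.

Put $Y_j(v)=R^{-j/2}Y(R^jv)$. Call $j$ *good* if $[R^j/4,8R^j]\subset I$ and
$$\begin{aligned}
&Y_j(v)\le1+v\ \text{ for all }v,&&Y_j(v)\le(1+v)/4\ \text{ for }v\notin[1/4,8],\\
&Y_j(v)\ge0.9+v\ \text{ for }v\in\{1/2,4\},\qquad&&|Y_j(v)-v|\le0.1\ \text{ for }v\in[1,3].
\end{aligned}\tag{3.2}$$

**LEMMA 3.2.** *The number $M$ of good indices is at most $D$, and $P(M\ge c_2D)\to1$ for an absolute constant $c_2>0$.*

PROOF. There are $(2+o(1))D/\log R$ indices with $[R^j/4,8R^j]\subset I$. Brownian scaling is ergodic. It therefore suffices to show that (3.2) has positive probability for $j=0$.

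Let $h$ vanish outside $[1/4,8]$ and interpolate linearly between
$$(1/4,0),\ (1/2,1.45),\ (1,1),\ (3,3),\ (4,4.95),\ (8,0).$$
For each $\delta>0$, the event $\sup_v|W(v)-h(v)|/(1+v)<\delta$ has positive probability. Indeed, under Doob's transformation it becomes a uniform neighborhood for the Brownian bridge. The peak value of $z_iH_i$ is $W(2R^i)-\{W(R^i)+W(3R^i)\}/2$, and $h$ is linear on the support of each $H_i$. On this event, therefore, $|Y(v)-h(v)|\le C\delta(1+v)$. For small $\delta$ this implies (3.2). □

The next lemma locates the value of $z_j$ at which a new vertex appears.

**LEMMA 3.3.** *For each good $j$ there is a number $a_j\in[1,2]$, measurably determined by $Y$, with the following property. Fix real numbers $z_i$, $i\ne j$, such that*
$$z_i\le R^{|i-j|/2}/2,\tag{3.3}$$
*and put $f(z)=\mathcal E(Y+zH_j+\sum_{i\ne j}z_iH_i)$. Then for all $z$,*
$$(z-a_j)_+^2/12\le f(z)-f(a_j)\le(z-a_j)_+^2.$$

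PROOF. Energy is invariant under Brownian scaling, so rescale to $j=0$. The rescaled grid contains $1/2$, 2 and 4.

By (3.2), $0.9+v\le\hat Y(v)\le1+v$ on $[1/2,4]$. Hence $Y$ has no vertex in $[1,3]$, and $\hat Y$ agrees there with a line $\ell$. This line has slope at least $0.95$ and intercept at least $0.85$, so $\ell(v)\ge0.85(1+v)$. The ends $b<1$ and $b'>3$ of the corresponding segment of $\hat Y$ are grid points at which $Y=\ell$. By (3.2) they lie in $[1/4,8]$. Consequently every tent vanishes at $b$ and $b'$.

Let $a_0$ be the minimum of $(\ell-Y)/H$ over the grid points in $(1,3)$, attained at $\tau$, say. Since $0.8\le\ell-Y\le1.1$ on $[1,3]$,
$$0.8\sqrt2\le a_0\le1.1\sqrt2,\qquad H(\tau)\ge0.8/a_0>1/2.$$

Let $y_z$ be the path in the definition of $f$. By (3.3), $z_iH_i(v)\le(1+v)/2$ for $i\neq0$. So $y_z\le0.75(1+v)\le\ell$ on the supports of the other tents. For $z\le a_0$ it follows that $y_z\le\ell$ on the whole grid, with equality at $b$ and $b'$. Thus $\hat y_z$ equals $\ell$ on $[b,b']$ and is the same for all $z\le a_0$.

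In particular, $f$ is constant on $(-\infty,a_0]$. By (F1), $f'$ is 2-Lipschitz, which gives the upper bound. For $z>a_0$, (2.2) and the Cauchy–Schwarz inequality give
$$f(z)-f(a_0)\ge\frac{(\hat y_z(\tau)-\hat y_{a_0}(\tau))^2}{\tau}\ge\frac{(z-a_0)^2H(\tau)^2}{3}\ge\frac{(z-a_0)^2}{12}.\qquad\square$$

**THEOREM 3.1.** *Let $4\le k_n=O((\log n)^{1/3})$, and fix a sign. For large $n$ there are exchangeable $k_n$-wise independent samples such that*
$$\pm(S_n-\log n)\ge c\,k_n^{-3/2}\log n-O_p((\log n)^{1/2}),\tag{3.4}$$
*with $c>0$ absolute, and such that no subsequence of $K_n$ converges in law to $N(0,1)$.*

*If $k_n=o((\log n)^{1/3})$, then $K_n\to\pm\infty$ in probability. In that case there are also exchangeable $k_n$-wise independent samples for which no centering and norming of $S_n$ gives a nondegenerate normal limit.*

PROOF. Given $Y$, choose independent variables $z_j'$, with density $\varphi(z)\pm\rho(z-a_j)$ if $j$ is good and density $\varphi$ otherwise. Put
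$$W^\pm=Y+\sum_jz_j'H_j.$$
By Lemma 3.1(b), each $z_j'$ has, given $Y$, the same first $k$ moments as $Z$. Thus $W^\pm$ and $W$ have the same joint moments up to order $k$. By Lemma 3.1(a), the law of $W^\pm$ is at most $(3/2)^D\le n$ times that of $W$.

Replace the good $z_j$ by the $z_j'$ one at a time. Given $Y$ and the other coefficients, one replacement changes the expected energy by $\pm\gamma$, where
$$\gamma=\int f(z)\rho(z-a_j)\,dz.$$
Since $f'$ is 2-Lipschitz, parts (b) and (c) of Lemma 3.1 give $|\gamma|\le C_1k^{-3/2}$ in all cases. When (3.3) holds, Lemma 3.3 and part (d) give $\gamma\ge c_1k^{-3/2}$. At each stage every coefficient has conditional density at most $3\varphi/2$. So (3.1) bounds the conditional probability that (3.3) fails. It follows that
$$\Delta:=\pm\{E[\mathcal E(W^\pm)\mid Y]-E[\mathcal E(W)\mid Y]\}$$
satisfies
$$\tfrac12c_1k^{-3/2}M\le\Delta\le C_1k^{-3/2}M.\tag{3.5}$$

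A density between $\varphi/2$ and $3\varphi/2$ satisfies the Poincaré inequality with constant 3, and so does a product of such densities. The map from the coefficients to the standardized increments is 1-Lipschitz. Hence, by (F1),
$$\operatorname{var}(\mathcal E(W^\pm)\mid Y)\le12E[\mathcal E(W^\pm)\mid Y].$$
The right side has expectation $O(D)$, by (3.5). Also $\operatorname{var}E[\mathcal E(W)\mid Y]=O(D)$, by Lemma 2.2. Therefore
$$\mathcal E(W^\pm)=\mu\pm\Delta+U,\qquad EU=0,\quad EU^2=O(D).\tag{3.6}$$

Apply Theorem 2.1 to the standardized increments of $W^\pm$. By Lemma 2.1 and (F1), the resulting sample satisfies $S_n=\mathcal E(W^\pm)+o_p(D^{1/2})$. Now (3.4) follows from (3.5), (3.6) and Lemmas 2.2 and 3.2.

Every subsequence has a further subsequence along which $k^{-3/2}D^{1/2}$ tends to a limit in $(0,\infty]$. If the limit is infinite, then $K_n\to\pm\infty$. If it is finite, then $K_n$ differs by $o_p(1)$ from $(\pm\Delta+U)/(3D)^{1/2}$. This variable is bounded in $L_2$ and its mean is bounded away from zero. In neither case is the limit $N(0,1)$.

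For the last assertion, mix the laws for the two signs with equal weights. The mixture is still exchangeable and $k$-wise independent. Under it, $(S_n-D)/(k^{-3/2}D)$ is tight, and every limit law gives mass $1/2$ to each of $(-\infty,-c]$ and $[c,\infty)$. The convergence of types theorem excludes a normal limit. □

## 4. Asymptotic normality above the threshold

The displacement in Theorem 3.1 is nearly the largest possible.

**THEOREM 4.1.** *Let $4\le k_n\le n$. For every sequence of $k_n$-wise independent samples there are variables $\zeta_n\to_LN(0,1)$, on an enlarged probability space, such that*
$$S_n=\log n+(3\log n)^{1/2}\zeta_n+O_p\big(k_n^{-3/2}(\log n)(\log\log n)^{33}\big).$$
*In particular, (1.1) holds whenever $k_n\ge(\log n)^{1/3}(\log\log n)^{23}$.*

Put $\Lambda=(\log D)^2$. If $k\le\Lambda^{11}+2$, the error term is at least of order $D$, and Lemma 2.1 suffices. If $k>D^{3/8}$, we may lower $k$ to about $D^{3/8}$. The error term is then $o_p(D^{1/2})$ and can be absorbed in $\zeta_n$. So assume that $k$ is even and $\Lambda^{11}\le k\le D^{3/8}$.

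Let $G$ be a Brownian motion independent of the sample, and set
$$\sigma^2=\Lambda^7/k,\qquad\tilde w=(w+\sigma G)/(1+\sigma^2)^{1/2}.$$
Then $D^{-3/16}\le\sigma\le\Lambda^{-2}$. We first prove the limit theorem for $\mathcal E(\tilde w)$, and then remove the noise by counting vertices. A quantity is called *negligible* if it is $O(D^{-a})$ for every $a$. An example is $e^{-c\Lambda}$.

**LEMMA 4.1.** *Fix $r$. For large $n$, and every $A\subset\Gamma$ with at most $r\Lambda^6$ points, the laws of $\tilde w$ and $W$ on $A$ are within $\exp(-\Lambda^7/200)$ in total variation.*

PROOF. Let $\lambda\in\mathbb R^m$ with $|\lambda|^2\le k/25$. Taylor's formula and Lemma 2.3 give
$$|Ee^{i\langle\lambda,\xi\rangle}-e^{-|\lambda|^2/2}|\le\frac{2|\lambda|^kEZ^k}{k!}+\varepsilon D^{Ck}\le2\Big(\frac{e|\lambda|^2}{k}\Big)^{k/2}+\varepsilon D^{Ck}\le3e^{-k}.$$
Let $d=|A|$. The standardized increments $\xi_A$ of $w$ along $A$ are obtained from $\xi$ by a matrix with orthonormal rows. So they obey the same bound.

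Hence, at every $\lambda\in\mathbb R^d$, the characteristic functions of $\xi_A+\sigma g$ and $(1+\sigma^2)^{1/2}g$ differ by at most
$$3\exp(-\sigma^2k/100-\sigma^2|\lambda|^2/4).$$
By Fourier inversion their densities differ by at most $3\sigma^{-d}e^{-\Lambda^7/100}$. Integrate over $[-D,D]^d$ and add the Gaussian mass outside this cube. The total variation distance is then at most
$$3(2D/\sigma)^de^{-\Lambda^7/100}+2de^{-D^2/4}.$$
This is enough, because $d\log D=o(\Lambda^7)$. □

Call a path $y$ *regular* if $|y(t)-y(v)|\le\Lambda|t-v|^{1/2}$ for all $t,v\in\Gamma\cup\{0\}$. The probability that $W$ is irregular is negligible. By Lemma 4.1, applied to pairs of points, the same holds for $\tilde w$.

For $t\in\Gamma$ let $\Gamma_t=\{v\in\Gamma:|\log(v/t)|\le\Lambda\}$. A *barrier event* is a set of the form
$$B=\{y:\ y(v)\le b(v,y(t))\text{ for all }v\in\Gamma_t\},$$
where $b$ is measurable with values in $[-\infty,\infty]$.

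**LEMMA 4.2.** *For each barrier event $B$ there is a deterministic procedure that reads at most $\Lambda^6$ adaptively chosen values of $y$, and then either declares whether $y\in B$ or gives up. Its declarations are correct for regular $y$. For $y=W$, the probability that it gives up is negligible, uniformly in $B$.*

PROOF. First read $y(t)$. This fixes the barrier and settles the constraint at $t$. Put $x(v)=y(v)/v^{1/2}$, and divide the barrier by $v^{1/2}$ as well. For regular $y$,
$$|x(v)-x(v')|\le2\Lambda h^{1/2}\quad\text{if }|\log(v/v')|\le h\le1.\tag{4.1}$$
For $y=W$, the process $x$ is a stationary Ornstein–Uhlenbeck process in the variable $\log v$. It is reversible, so we need only describe the search to the right of $t$.

Group the points of $\Gamma_t$ to the right of $t$ into nested blocks. A block of level $l$ has $2^l$ consecutive points, except that the last may have fewer. Put $h=2^l(\log2)/q$, and use the levels with $h\le\Lambda^{-4}$. There are $O(\log D)$ levels, and $O(\Lambda^5)$ blocks at the top level.

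For a block $J$, let $x_J$ be the value of $x$ at its first point, and let $b_J$ be the minimum of the normalized barrier on $J$. Call $J$

- *high* if $x_J>b_J+2\Lambda h^{1/2}$;
- *low* if $x_J<b_J-2\Lambda h^{1/2}$;
- *doubtful* otherwise.

By (4.1), a regular path crosses the barrier in every high block and in no low block.

Examine the blocks depth first, from left to right. Skip a low block, split a doubtful block in two, and stop at a high block with the declaration $y\notin B$. At level 0, test the constraint itself. If the search ends without finding a crossing, declare that there is none. For a regular path the declaration is correct, and the search never passes the first high block of any level.

It remains to count, for $y=W$, the doubtful blocks of a given level that precede the first high one. Divide these blocks into $r=\lceil\Lambda^4\rceil$ residue classes. Consider any block of a class other than its first. Given $x(t)$ and the earlier values in the class, $x_J$ is normal with variance $1-e^{-rh}\ge c\Lambda^4h$. In standard units, the doubtful range is therefore an interval $[a,a']$ with $a'-a\le C/\Lambda$.

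If $a>\Lambda$, the block can be doubtful only when a standard normal variable exceeds $\Lambda$. The probability that this happens for any block is negligible. If $a\le\Lambda$, then $P(Z>a')\ge cP(Z\ge a)$, because the normal hazard rate is at most $2\Lambda$ on $[a,a']$. Thus such a block, if it is not low, is high with conditional probability at least $c$. The chance that more than $\Lambda$ such blocks are doubtful before one is high is at most $(1-c)^\Lambda$.

Sum over classes, levels and the two sides of $t$. Outside an event of negligible probability, the search reads $O(\Lambda^5\log D)=o(\Lambda^6)$ values. Let it give up if it would need more than $\Lambda^6$. □

**LEMMA 4.3.** *For fixed $r$, the difference $P(\tilde w\in\bigcap_{i\le r}B_i)-P(W\in\bigcap_{i\le r}B_i)$ is negligible, uniformly over barrier events $B_1,\dots,B_r$.*

PROOF. Run the $r$ procedures in turn. The event that they read a specified sequence of points and return specified answers depends only on the values at those points. There are at most $(m+1)^{r\Lambda^6}=\exp(o(\Lambda^7))$ such sequences. By Lemma 4.1, each vector of answers has the same probability for $\tilde w$ as for $W$, up to a negligible error. This includes the answers in which a procedure gives up. Both paths are regular outside events of negligible probability, so Lemma 4.2 completes the proof. □

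**LEMMA 4.4.** $(3D)^{-1/2}(\mathcal E(\tilde w)-D)\to_LN(0,1)$.

PROOF. For $a>0$, let $t(a)$ be a point of $\Gamma$ nearest to $a^{-2}$ on the logarithmic scale. Define
$$\mathcal E^*(y)=2\int_{1/n}^n\int_0^{\Lambda^2}1\Big\{\max_{v\in\Gamma_{t(a)}}(y(v)-av)>z/a\Big\}\,dz\,\frac{da}a.$$
By (2.3), $0\le\mathcal E^*\le\mathcal E$.

For regular $y$ we have $y(v)-av\le\Lambda v^{1/2}-av$. The right side is always at most $\Lambda^2/(4a)$. It is at most $2\Lambda e^{-\Lambda/2}/a$ when $v\in\Gamma\setminus\Gamma_{t(a)}$, and it is negative when $a>n$. The range $a<1/n$ contributes at most $2\Lambda n^{-1/2}$ to (2.3). Thus $\mathcal E(y)-\mathcal E^*(y)$ is negligible, uniformly over regular $y$. In particular $\mathcal E(W)-\mathcal E^*(W)\to0$ in every $L_p$.

The functional $\mathcal E^*$ integrates indicators of complements of barrier events against a measure of total mass $4D\Lambda^2$. By Lemma 4.3, each fixed moment of $\mathcal E^*(\tilde w)$ differs negligibly from that of $\mathcal E^*(W)$. Lemma 2.2 and the method of moments give the result. □

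**LEMMA 4.5.** *Uniformly for $0\le s\le\sigma^2$,*
$$E|V(w+s^{1/2}G)-\mu|\le C\sigma\Lambda^2D.$$

PROOF. Put $\eta=\sigma\Lambda$, so that $\eta\Lambda\le1$. Let $A_t(\theta)$ be the set of paths for which some integer $i\in[1,D]$ satisfies
$$y(v)\le y(t)+i\eta t^{-1/2}(v-t)+\theta|v-t|^{1/2}\quad\text{for all }v\in\Gamma_t\cup\{0\}.\tag{4.2}$$
Let $N_\pm(y)$ be the number of $t\in\Gamma$ with $y\in A_t(\pm2\eta)$.

We first show that if $y$ and $G$ are regular, and $y'=y-\sigma'G$ with $0\le\sigma'\le\sigma$, then
$$N_-(y)\le V(y')\le N_+(y).\tag{4.3}$$
Note that $|y'(v)|\le2\Lambda v^{1/2}$, and that passing between $y$ and $y'$ in (4.2) changes $\theta$ by at most $\eta$.

A vertex $t$ of $y'$ has a supporting line with slope in $(0,2\Lambda t^{-1/2}]$. Round this slope up to a multiple of $\eta t^{-1/2}$. At a point $v<t$, this lowers the line by at most $\eta(t-v)^{1/2}$. So $y'\in A_t(\eta)$, and hence $y\in A_t(2\eta)$.

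Conversely, suppose $y\in A_t(-2\eta)$, so that $y'\in A_t(-\eta)$. The corresponding line through $(t,y'(t))$ has slope at least $\eta t^{-1/2}$ and intercept at least $\eta t^{1/2}$. On $\Gamma\setminus\Gamma_t$ it therefore exceeds $\eta e^{\Lambda/2}v^{1/2}>2\Lambda v^{1/2}$. It lies strictly above $y'$ at every point of $\Gamma\cup\{0\}$ other than $t$, so $t$ is a vertex. This proves (4.3).

Next we estimate $EN_\pm(W)$. Let $h$ interpolate $|v-t|^{1/2}-t^{1/2}$ linearly between the points of $\Gamma_t\cup\{0\}$, and be constant afterwards. Each interval adjacent to $t$ contributes 1 to $\int h'^2$. By Jensen's inequality, the others contribute at most the integral of $1/(4|v-t|)$ over them. Hence $\int h'^2\le C(\log q+\Lambda)\le C\Lambda$.

Now $y\in A_t(2\eta)$ if and only if $y-4\eta h\in A_t(-2\eta)$. The Cameron–Martin density for this shift has the form $\exp(\kappa Z-\kappa^2/2)$, with $\kappa\le C\eta\Lambda^{1/2}$. The event $|Z|>\Lambda^{1/2}$ contributes negligibly. Thus, up to a negligible term,
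$$P(W\in A_t(2\eta))\le(1+C\eta\Lambda)P(W\in A_t(-2\eta)).$$
Sum over $t$, and use (F3) and (4.3) with $\sigma'=0$. This gives
$$EN_\pm(W)=\mu+O(\eta\Lambda D).\tag{4.4}$$

To bound the variance, write $N_-(W)=\sum_jN_j$, where $N_j$ counts the points in $[2^j,2^{j+1})$. Each point counted is a vertex of $W$ restricted to $\Gamma\cap[2^j,2^{j+1})$. By (F3) and (2.1), $EN_j^2\le C$. If $|j-j'|>6\Lambda$, then $N_j$ and $N_{j'}$ depend on sets of times at logarithmic distance at least $2\Lambda$. Functions of two jointly normal variables are no more correlated than the variables themselves (Janson, 1997, Chapter 10). With the Markov property this gives $|\operatorname{cov}(N_j,N_{j'})|\le Ce^{-\Lambda}$. Hence
$$\operatorname{var}N_-(W)\le CD\Lambda.\tag{4.5}$$

For fixed $i$, condition (4.2) defines a barrier event $B_i$, since the constraint at 0 involves only $y(t)$. The integers $i$ for which it holds form an interval. Therefore
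$$1_{A_t(\theta)}=\sum_{1\le i\le D}1_{B_i}-\sum_{2\le i\le D}1_{B_{i-1}\cap B_i}.$$
By Lemma 4.3, (4.4) and (4.5) also hold with $\tilde w$ in place of $W$.

Finally, apply (4.3) with $y=\tilde w$ and $y'=(w+s^{1/2}G)/(1+\sigma^2)^{1/2}$. Irregular paths contribute negligibly, since $V\le m$. So
$$E|V(y')-\mu|\le E|N_-(\tilde w)-\mu|+E(N_+-N_-)(\tilde w)+o(1)\le C\{\eta\Lambda D+(D\Lambda)^{1/2}\}.$$
The first term in braces dominates. □

PROOF OF THEOREM 4.1. By (F1) and (F2), the Laplacian of $\mathcal E$ in the standardized increments is $2V$. The heat equation therefore gives
$$E[\mathcal E(w+\sigma G)\mid w]=\mathcal E(w)+\int_0^{\sigma^2}E[V(w+s^{1/2}G)\mid w]\,ds.$$
By Lemma 4.5, the integral equals $\sigma^2\mu+O_p(\sigma^3\Lambda^2D)$. By the Gaussian Poincaré inequality and Lemma 2.1,
$$\operatorname{var}(\mathcal E(w+\sigma G)\mid w)\le4\sigma^2E[\mathcal E(w+\sigma G)\mid w]=O_p(\sigma^2D).$$
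Since $\mathcal E(w+\sigma G)=(1+\sigma^2)\mathcal E(\tilde w)$, we obtain
$$\mathcal E(w)=\mathcal E(\tilde w)+\sigma^2(\mathcal E(\tilde w)-\mu)+O_p(\sigma D^{1/2})+O_p(\sigma^3\Lambda^2D).$$
The two middle terms are $o_p(D^{1/2})$, and $\sigma^3\Lambda^2=k^{-3/2}(\log D)^{25}$. Lemmas 2.1 and 4.4 finish the proof. □

## 5. The two-sample statistic of Behnen

Split $X_1,\dots,X_n$ into two samples, of sizes $\lambda n$ and $(1-\lambda)n$. Assume that $\lambda=\lambda_n$ stays in a compact subset of $(0,1)$, on which constants may now depend. Superscripts will refer to the two samples. Define
$$S_n'=\frac{n\lambda}{1-\lambda}\int_0^1(\tilde f-1)^2,$$
where $\tilde f$ is the slope of the least concave majorant of the points $(F_n(u),F^{(1)}(u))$, $0\le u\le1$. This is the version of Behnen's statistic that we use. The reflection $X_i\mapsto1-X_i$ exchanges it with the corresponding statistic for the convex minorant.

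Let $w$ now be the Doob transform of
$$\beta=(1-\lambda)^{1/2}\alpha^{(1)}-\lambda^{1/2}\alpha^{(2)}=\{n\lambda/(1-\lambda)\}^{1/2}(F^{(1)}-F_n),$$
and let $\xi$ be its vector of standardized increments. Sections 3 and 4 used the sample only through Lemmas 2.1 and 2.3 and Theorem 2.1. We check each of these for $S_n'$.

Relations (2.5)–(2.7) hold for the new $w$, by the triangle inequality. With $u=t/(1+t)$, put
$$r_0=F_n(u)/u,\qquad r_1=(1-F_n(u))/(1-u),\qquad A_0=\{t:0<F_n(u)<1\}.$$
Under Doob's transformation, $S_n'$ is the energy of the finite set of points $(tr_0/r_1,\,w(t)/r_1)$, $t\in A_0$. By (2.3), the points with $t\in A\subset A_0$ have energy
$$S'(A)=2\int_0^\infty\sup_{t\in A}r_1^{-1}(w(t)-ar_0t)_+\,da.$$
If $r_0,r_1\ge1/\kappa$ on $A$, then $S'(A)\le\kappa^2\mathcal E_A(w)$. If $r_0,r_1\le\kappa$ on $A$, then $S'(A)\ge\kappa^{-2}\mathcal E_A(w)$.

Summing (2.4) over dyadic intervals gives
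$$E\sup_{u\ge b/n}|r_0-1|\le Cb^{-1/2},\qquad b\ge1,$$
and the reflected bound holds for $r_1$. On $I$, both ratios are therefore $1+O_p(\varepsilon)$, uniformly. On $A_0$ both are bounded away from zero in probability, because $r_0\ge1/b$ when $u\le b/n$ and $F_n(u)>0$, and similarly for $r_1$. With probability tending to one, $I\subset A_0$ and
$$S'(I)\le S_n'\le S'(I)+S'(A_0\setminus I).$$
So (2.6) and (2.7) give $S_n'=\mathcal E(w)+O_p(D^{2/5})$, as in Lemma 2.1.

The cumulant proof of Lemma 2.3 applies to $(\xi^{(1)},\xi^{(2)})\in\mathbb R^{2m}$, and also to $\xi=(1-\lambda)^{1/2}\xi^{(1)}-\lambda^{1/2}\xi^{(2)}$.

For Theorem 2.1, take $g$ independent of $x$ and form the pair
$$x^{(1)}=(1-\lambda)^{1/2}x+\lambda^{1/2}g,\qquad x^{(2)}=-\lambda^{1/2}x+(1-\lambda)^{1/2}g.$$
This pair is a rotation of $(x,g)$, so it satisfies the hypotheses of that theorem in $\mathbb R^{2m}$. Round its two components to count vectors, correct their joint law as before, and allocate the indices within each sample. The pooled sample is $k$-wise independent, and $|\xi-x|\le2\varepsilon$ with probability tending to one. This establishes the following result.

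**THEOREM 5.1.** *Suppose $\lambda_n$ is bounded away from 0 and 1. Then Theorems 3.1 and 4.1 hold with $S_n'$ in place of $S_n$. Here $k_n$-wise independence refers to the pooled sample, and exchangeability refers to permutations within each of the two samples.*

## 6. Concluding remarks

For any $k_n\to\infty$, the empirical process of a $k_n$-wise independent sample converges weakly to the Brownian bridge. This follows from the method of moments and (2.4). Theorem 3.1 thus gives samples that obey Donsker's theorem while $K_n\to\infty$. For fixed $k\ge4$ it shows that even $S_n/\log n\to1$ can fail.

We have not determined what happens when $k_n/(\log n)^{1/3}$ tends to infinity more slowly than a power of $\log\log n$. The exponents 23 and 33 have not been optimized. The results are asymptotic, and the constants are too crude to guide practice at ordinary sample sizes.

The examples are triangular arrays, and the construction in Section 5 does not make the two samples independent of each other. We do not know whether the threshold is the same for a single stationary sequence, or for two mutually independent samples that are each $k$-wise independent.
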